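# The Price of Multipurpose Calibration in a Missing Response Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibration weights are often computed once and then used for estimands that none of the working outcome models was built for. We ask how much calibration can harm those estimands. Suppose that there are $N$ observations and $q\le\sqrt N$ working models, and that the working missingness model has error $\varepsilon\ge N^{-1/2}$ in total variation. Inverse probability weighting then estimates every bounded estimand with error of order $\varepsilon$. We give three results. First, every fixed member of the generalized empirical likelihood family can raise this error to $\varepsilon^{1/2}$, even with one correct working model. Second, a hyperbolic calibration distance lowers the error to $\varepsilon+\varepsilon^{1/2}(q/N)^{1/4}$, up to logarithmic factors, and keeps the oracle and multiple robustness properties. Third, up to logarithmic factors, no multiply robust set of weights computed from the complete cases and the calibration totals does better. The loss is due to the use of a common set of weights: an analyst who may choose between two sets recovers the rate $\varepsilon$ without giving up multiple robustness.

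## 1. Introduction

Inverse probability weighting (IPW) goes back to Horvitz and Thompson (1952). One of its attractions in missing data problems is that the same weights serve every estimand. If the model for the nonmissing probability is nearly right, all weighted proportions are nearly unbiased, including those that nobody had in mind when the weights were made.

Calibration (Deville and Särndal, 1992) adjusts these weights so that the complete cases reproduce given totals. The totals may be those of predictions from a working regression model (Wu and Sitter, 2001), or from several such models (Han and Wang, 2013). Chan and Yam (2014) studied calibration to several outcome models by generalized empirical likelihood. They obtained an oracle property, multiple robustness and the simultaneous efficiency of one set of weights for several estimands. They noted that whoever constructs the weights may not know the eventual estimand, and found numerically that calibrating for one estimand also reduced the bias for another. They regarded the choice within the generalized empirical likelihood family as having little effect.

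These results cover an estimand when its outcome model or the missingness model is exactly right. They leave open a common situation, in which the estimand has no working model and the missingness model is only nearly right. Can a multiply robust set of weights be as safe there as the inverse probability weights it replaces? Examples in which weighting increases bias are known (Wildner, Bosch and Meinfelder, 2026), but we know of no result on how much harm is avoidable.

We determine the answer up to logarithmic factors. Let $\varepsilon$ be the worst-case bias of IPW over bounded estimands. First, the usual calibration estimators can have error of order $\varepsilon^{1/2}$. Second, a distance that changes shape at the scale $(q/N)^{1/2}$ attains
$$
\varepsilon+\varepsilon^{1/2}(q/N)^{1/4}
$$
without knowledge of $\varepsilon$. Third, this rate is minimax for a common set of weights, whereas two sets attain $\varepsilon$. For example, when $\varepsilon=N^{-1/2}$, IPW is root-$N$ consistent. Standard calibration can inflate its error by a factor $N^{1/4}$, and the smallest possible inflation is $q^{1/4}$.

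Section 2 describes the estimators and the risks. Section 3 treats a fixed distance, Section 4 introduces hyperbolic calibration, and Section 5 gives the lower bound and the result for two sets of weights. Section 6 relates these findings to existing estimators, and Section 7 discusses extensions and limitations. The longer proofs are in the Appendix.

## 2. Calibration Estimators

Let $(y_i,x_i,r_i)$, $i=1,\dots,N$, be independent copies of $(Y,X,R)$, where $y_i$ is observed only if $r_i=1$. The response is missing at random, with $P(R=1\mid Y,X)=\pi_0(X)$. For a function $h$, the estimand is $\mu_h=Eh(Y)$, and we write $m_h(X)=E\{h(Y)\mid X\}$.

We are given a working nonmissing probability $\pi(x)$ and square-integrable working predictors $u=(u_1,\dots,u_q)^T$. They are treated as fixed functions, as when the $u_j$ are regressors or the models were fitted to an independent sample. An estimated $\pi$ is considered in Section 7. Let $V$ be the span of $1,u_1,\dots,u_q$ and let $\bar u=N^{-1}\sum_iu(x_i)$. Weights $p_i$ are calibrated if
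$$
\sum_ir_ip_i=1,\qquad \sum_ir_ip_iu(x_i)=\bar u, \tag{2.1}
$$
and they give the estimator $\hat\mu_h=\sum_ir_ip_ih(y_i)$. The weights of Chan and Yam (2014) are
$$
p_i\propto\frac{\rho'\{\hat\lambda^T(u(x_i)-\bar u)\}}{\pi(x_i)},\qquad
\hat\lambda=\arg\max_\lambda\sum_i\frac{r_i}{\pi(x_i)}\rho\{\lambda^T(u(x_i)-\bar u)\}. \tag{2.2}
$$
Here $\rho$ is concave, twice continuously differentiable near zero, and normalized by $\rho'(0)=\rho''(0)=-1$.

Fix $c_0\in(0,1/3]$, and let $1\le q\le\sqrt N$ and $0\le\varepsilon\le1/c_0$. Let $\mathcal P(q,\varepsilon)$ consist of all laws, together with functions $\pi$ and $u$, that satisfy the following conditions.

- **(C1)** $c_0\le\pi_0(x)\le1$ and $c_0\le\pi(x)\le1$ for all $x$.
- **(C2)** The smallest $\kappa$ such that $v(x)^2\le\kappa Ev^2(X)$ for all $x$ and all $v\in V$ is at most $4\sqrt N$.
- **(C3)** $E|\pi_0(X)/\pi(X)-1|\le\varepsilon$.

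Condition (C2) bounds the leverage of an observation. Condition (C3) bounds the $L^1$ distance between the law of $X$ and the measure that IPW reconstructs. It is vacuous for $\varepsilon=1/c_0$. Throughout, $c$ and $C$ are positive constants that depend only on $c_0$, and $N$ exceeds such a constant. We write
$$
\sigma=(q/N)^{1/2},\qquad \ell=\log N .
$$

A *weighting rule* computes real weights $p_i$ from the indicators $r_i$, the complete cases $(x_i,y_i)$ and the vector $\bar u$. It may use $\pi$, $u$ and $\varepsilon$, but it is not told $h$. This includes (2.2). It also includes calibration to any linear regressions on $u$ fitted to the complete cases.

Call $h$ *bounded* if $|h|\le1$. Call $h$ *modeled* if $m_h\in V$, $Eh^2(Y)\le1$ and $\operatorname{Var}\{h(Y)\mid X\}\le1$. A rule has two risks,
$$
\mathcal R_B=\sup_{\mathcal P(q,\varepsilon)}\ \sup_{h\text{ bounded}}E|\hat\mu_h-\mu_h|,\qquad
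\mathcal R_M=\sup_{\mathcal P(q,\varepsilon)}\ \sup_{h\text{ modeled}}E|\hat\mu_h-\mu_h| .
$$
Multiple robustness at the parametric rate means that $\mathcal R_M=O(N^{-1/2})$ for every $\varepsilon$. The IPW weights $p_i=1/\{N\pi(x_i)\}$ do not have this property. Their bias is $E\{(\pi_0/\pi-1)m_h\}$, however, so they satisfy
$$
\mathcal R_B\le\varepsilon+CN^{-1/2}. \tag{2.3}
$$

## 3. Harm from a Fixed Distance

We first show that no estimator of the form (2.2) retains (2.3).

**Theorem 1 (Square-root law).** *For each $\rho$ there is a constant $c_\rho>0$ with the following property. For $N^{-1/2}\le\varepsilon\le1/2$ there are a member of $\mathcal P(1,\varepsilon)$ with $u(X)=E(Y\mid X)$ and a bounded $h$ such that the weights (2.2) give*
$$
\hat\mu_h-\mu_h\ge c_\rho\varepsilon^{1/2}
$$
*with probability tending to one, uniformly in $\varepsilon$.*

*Proof.* Put $G=-\rho'$ and choose $a\in(0,1/16]$ such that $1/2\le G'\le2$ on $[-4a,4a]$. On this interval, $1/2\le G\le3/2$.

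Let $K=\varepsilon^{-1/2}$, $Y=X=u(X)\in\{\pm1,\pm K\}$ and $\pi=P(R=1)=1/2$. Given either value of $R$, the points $\pm1$ have probability $(1-\varepsilon)/2$ each. The points $\pm K$ have probability $\varepsilon/2$ each given $R=1$, and probabilities $(1\pm a)\varepsilon/2$ given $R=0$. Then $\pi_0\ge1/3$, $\kappa\le2(1+K^2)\le4\sqrt N$ and $E|\pi_0/\pi-1|=a\varepsilon/2$. Also $EX=a\sqrt\varepsilon/2$.

Let $S(\lambda)$ be the complete-case average of $G\{\lambda(x_i-\bar u)\}(x_i-\bar u)$. We have $EX^2\le2$ and $EX^4\le2\sqrt N$. By Chebyshev's inequality, with probability tending to one,
$$
-a\sqrt\varepsilon\le S(0)\le-a\sqrt\varepsilon/4,
$$
and the complete-case average of $(x_i-\bar u)^2$ lies in $[1,3]$. For $0\le\lambda\le2a\sqrt\varepsilon$ all arguments of $G$ lie in $[-4a,4a]$, so $1/2\le S'(\lambda)\le6$. Thus $S$ has a zero in $[a\sqrt\varepsilon/24,\,2a\sqrt\varepsilon]$. By concavity this zero is $\hat\lambda$.

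Take $h(y)=yI(|y|=1)$, for which $\mu_h=0$. If $f_\pm$ are the fractions of complete cases at $\pm1$, the numerator of $\hat\mu_h$ is
$$
f_+G\{\hat\lambda(1-\bar u)\}-f_-G\{\hat\lambda(-1-\bar u)\}\ \ge\ f_+\hat\lambda-\tfrac32|f_+-f_-| .
$$
The denominator lies in $[1/2,3/2]$. Finally, $f_+\ge1/5$ with probability tending to one, and $f_+-f_-=O_p(N^{-1/2})=o_p(\sqrt\varepsilon)$. The claim follows with $c_\rho=a/200$. ∎

In this example the missingness model is wrong only on a small set of influential units. Calibration sees the resulting discrepancy in $\bar u$, but it makes much of the correction on units whose weights were already right.

## 4. Hyperbolic Calibration

The remedy is a distance that treats small and large adjustments differently. Define
$$
\psi(t)=\operatorname{arcsinh}(t/\sigma)+\ell t,\qquad \Psi(t)=\int_0^t\psi(s)\,ds .
$$
The *hyperbolic calibration weights* are $p_i=(1+\hat\phi_i)/\{N\pi(x_i)\}$, where the $\hat\phi_i$ minimize
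$$
\sum_i\frac{r_i}{\pi(x_i)}\Psi(\phi_i)\quad\text{subject to (2.1)}. \tag{4.1}
$$
Equivalently, $\hat\phi_i=\psi^{-1}\{\hat v(x_i)\}$ for some $\hat v\in V$ chosen to satisfy (2.1). If (2.1) has no solution, or if some $|\hat\phi_i|$ exceeds $N^2$, we use the IPW weights instead. This has probability at most $Ce^{-c\sqrt N}$. Problem (4.1) is convex and involves only $N$ and $q$ as constants.

Sampling noise alone calls for adjustments of size about $\sigma$. At that scale $\Psi$ is nearly quadratic, so the noise is spread smoothly over the sample. Above that scale, the hyperbolic part of $\Psi$ is close to a multiple of $|t|$, so a real discrepancy is repaired by moving little weight. The term $\ell t$ controls the variance.

**Theorem 2 (Robustness, limited harm and the oracle property).** *Consider a member of $\mathcal P(q,\varepsilon)$ and a function $h$ with $Eh^2(Y)\le1$ and $\operatorname{Var}\{h(Y)\mid X\}\le1$. Suppose that $\sup_x|m_h(x)-v(x)|\le\delta\le1$ for some $v\in V$. Put $\bar\varepsilon=\varepsilon+\kappa/N$ and*
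$$
\Delta=\frac{\bar\varepsilon\ell}{\log\{1+(\bar\varepsilon\ell/\sigma)^{1/2}\}}\ \le\ \bar\varepsilon\ell+(\bar\varepsilon\sigma\ell)^{1/2}.
$$
*The hyperbolic calibration estimator has the following properties.*

*(a) $E|\hat\mu_h-\mu_h|\le C(N^{-1/2}+\delta\Delta)$.*

*(b) If $\delta=0$, then*
$$
E\left|\hat\mu_h-\frac1N\sum_i\Big[\frac{r_i}{\pi_0(x_i)}\{h(y_i)-m_h(x_i)\}+m_h(x_i)\Big]\right|\le C\Big(\frac{\varepsilon+\sigma}N\Big)^{1/2}.
$$

Taking $\delta=0$ in (a) gives $\mathcal R_M\le CN^{-1/2}$ for every $\varepsilon$. Taking $v=0$ and $\delta=1$ gives, for $\varepsilon\ge N^{-1/2}$,
$$
\mathcal R_B\le C\{\varepsilon\log N+\varepsilon^{1/2}(q/N)^{1/4}(\log N)^{1/2}\}. \tag{4.2}
$$
For $\varepsilon\ge N^{-1/8}$ we have $\Delta\le C\varepsilon$. Under a fixed misspecification, therefore, (2.3) is retained up to a constant.

The average in (b) is the augmented IPW estimator with both nuisance functions known. It attains the semiparametric efficiency bound (Robins, Rotnitzky and Zhao, 1994; Hahn, 1998). The oracle property thus holds for every modeled estimand whenever $\varepsilon\to0$.

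## 5. The Price of a Common Set of Weights

The second term in (4.2) grows with the number of working models. It cannot be removed by another distance or by any other weighting rule.

**Theorem 3 (Lower bound).** *Let $N^{-1/2}\le\varepsilon\le1/2$. Every weighting rule satisfies $\mathcal R_B\ge\varepsilon/2$ and*
$$
\mathcal R_B+\mathcal R_M\ \ge\ c\,\frac{\varepsilon^{1/2}(q/N)^{1/4}}{(\log N)^2}.
$$

The rule need not satisfy (2.1). Its weights may be negative and may depend on the observed responses. In the proof, the missingness model is slightly wrong on a few of $2q$ classes of units, and the rule sees these errors only through $q$ totals. We show that small risks would force the weights to follow the errors in all $2q$ directions, which $q$ totals do not allow.

**Corollary 4 (Minimax rate).** *For $N^{-1/2}\le\varepsilon\le1/2$, the infimum of $\max(\mathcal R_B,\mathcal R_M)$ over weighting rules is of order*
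$$
\varepsilon+\varepsilon^{1/2}(q/N)^{1/4},
$$
*up to powers of $\log N$, and hyperbolic calibration attains it. The same holds for the infimum of $\mathcal R_B$ over rules with $\mathcal R_M\le C'N^{-1/2}$, for any sufficiently large constant $C'$.*

*Proof.* Theorem 2 gives the upper bounds and Theorem 3 gives the first lower bound. For the second, $\mathcal R_M\le C'N^{-1/2}\le C'\varepsilon\le2C'\mathcal R_B$, so $\mathcal R_B\ge(\mathcal R_B+\mathcal R_M)/(1+2C')$. ∎

The price is paid in the range $\varepsilon<(q/N)^{1/2}$. The next result shows that it is a price of multipurpose use and not of multiple robustness itself.

Suppose that two sets of weights are released. One is the IPW set. The other is the quadratic calibration set, obtained from (4.1) with $\Psi(t)=t^2/2$ and the same fallback. Given $h$, the analyst regresses $h(y_i)$ on $V$ over the complete cases by least squares with weights $1/\pi(x_i)$. With $\hat v$ the fitted function, the analyst computes
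$$
T_h=\frac1N\sum_i\frac{r_i}{\pi(x_i)}\{|\hat v(x_i)|-1\}_+^2 .
$$
Let $\tilde\mu_h$ be the IPW estimator if $h$ is bounded and $T_h>6/(c_0\sqrt N)$, and the quadratic calibration estimator otherwise.

**Theorem 5 (Two sets suffice).** *Uniformly over $\mathcal P(q,\varepsilon)$, $E|\tilde\mu_h-\mu_h|$ is at most $CN^{-1/2}$ for modeled $h$, and at most $C(\varepsilon+N^{-1/2})$ for bounded $h$.*

## 6. Special Cases and Relationship to Existing Estimators

Quadratic calibration gives the generalized regression estimator (Cassel, Särndal and Wretman, 1976). Its asymptotic bias is an inner product of the error in the weights with the least squares residual of $m_h$ on $V$. The usual Cauchy–Schwarz argument gives $\mathcal R_B\le C\varepsilon^{1/2}$ for $\varepsilon\ge N^{-1/2}$; see (A.12). Theorem 1 shows that this bound is sharp. The underlying reason is that the least squares projection of a bounded function can be very large. Empirical likelihood and exponential tilting are also covered by Theorem 1.

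Table 1 collects the rates.

**Table 1.** Orders of the worst-case errors for $N^{-1/2}\le\varepsilon\le1/2$, with logarithmic factors omitted.

| Weights | Modeled $h$, any missingness | Bounded $h$ | Bounded $h$, $\varepsilon=N^{-1/2}$ |
|---|---|---|---|
| IPW | inconsistent | $\varepsilon$ | $N^{-1/2}$ |
| Quadratic calibration | $N^{-1/2}$ | $\varepsilon^{1/2}$ | $N^{-1/4}$ |
| Hyperbolic calibration | $N^{-1/2}$ | $\varepsilon+\varepsilon^{1/2}(q/N)^{1/4}$ | $q^{1/4}N^{-1/2}$ |
| Choice between two sets | $N^{-1/2}$ | $\varepsilon$ | $N^{-1/2}$ |

Haziza and Lesage (2016) emphasized that the calibration function matters under nonresponse. Gopalan et al. (2022) showed that weights which match moments can still be inaccurate on subpopulations. Bruns-Smith and Feller (2022) bounded the bias of balancing weights under a misspecified outcome class by means of moment conditions. Hirshberg, Maleki and Zubizarreta (2019) analyzed weights that are minimax over a specified outcome class, and Irish, Zubizarreta and Luedtke (2026) used stable balancing weights to adjust many estimands at once. Chan, Yam and Zhang (2016) and Wang and Zubizarreta (2020) let the number of constraints grow, assuming that the constraints approximate the unknown functions. In Theorem 2 no such approximation is required of a bounded estimand.

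The hyperbolic part of $\Psi$ is the hypentropy of Ghai, Hazan and Singer (2020), who established its strong convexity in both the $\ell_1$ and $\ell_2$ norms for use in online learning. Lemma 7 builds on that idea. It differs from the hyperbolic sine distance of CALMAR 2 (Sautory, 2003), which is designed to narrow the range of the weights.

The leave-one-out calculation in Lemma 8 follows a method from algorithmic stability (Bousquet and Elisseeff, 2002). The lower bound combines a divergence calculation in the spirit of Stein (1981) with polynomial approximation, as used for functional estimation by Lepski, Nemirovski and Spokoiny (1999). The principle that averaging turns a nonlinear projection into a linear one is due to Lindenstrauss (1964).

## 7. Related Extensions

The missingness model may be fitted to the same sample.

**Proposition 6.** *Let $\hat\pi$ be computed from $(x_i,r_i)$, $i=1,\dots,N$, and suppose that $\max_i|\pi(x_i)/\hat\pi(x_i)-1|\le\gamma\le1/2$ almost surely. Then Theorem 2 holds for the weights built on $\hat\pi$, with $\varepsilon+\gamma$ in place of $\varepsilon$.*

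For a parametric fit with limit $\pi$, this maximum is often $O_p(N^{-1/2})$. Replacing $\hat\pi$ by $\pi$ on an event of arbitrarily small probability then shows that the rates in Theorem 2 hold in probability, with $\gamma$ of order $N^{-1/2}$.

Several matters remain open. The logarithmic factors in the two bounds do not match. Hyperbolic weights can be negative, as quadratic weights can, and we do not know whether the same rate is attainable with nonnegative weights. Theorem 2 does not cover nonlinear outcome models fitted to the same sample. Finally, Theorem 3 uses the fact that a calibration rule sees the incomplete cases only through $\bar u$. We do not know the minimax rate for rules that inspect their individual covariates.

## Appendix: Proofs of the Main Results

### A.1 Notation and two lemmas

Put $\omega_i=r_i/\pi(x_i)$. For a function $f$ on the sample units, write
$$
P_Nf=N^{-1}\sum_if_i,\qquad Q_Nf=N^{-1}\sum_i\omega_if_i .
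$$
Let $Q$ be the measure given by $Qf=E\{Rf(X)/\pi(X)\}$, and let $\theta=\pi/\pi_0-1$. Then $|\theta|\le1/c_0$ and $Q|\theta|\le\varepsilon$.

Let $U(x)\in\mathbb R^d$ be a basis of $V$ that is orthonormal under $Q$. Then $d\le2q$ and $|U(x)|^2\le\kappa/c_0$. Put
$$
Z_i=\{1-r_i/\pi_0(x_i)\}U(x_i),\qquad Z=N^{-1}\sum_iZ_i .
$$
We have $EZ_i=0$, $|Z_i|^2\le C\kappa$, $\operatorname{Var}(Z_i)\preceq CI$ and $E|Z|^2\le C\sigma^2$. For weights $(1+\phi_i)/\{N\pi(x_i)\}$, equations (2.1) become
$$
Q_N[\phi U]=Q_N[\theta U]+Z. \tag{A.1}
$$

We use two published results.

- *Matrix Chernoff bound* (Tropp, 2012, Theorem 1.1). Suppose that independent positive semidefinite $d\times d$ matrices have norms at most $b$ and that their sum has mean $I$. Then the sum has an eigenvalue outside $[1/2,2]$ with probability at most $2de^{-1/(8b)}$.
- *Gaussian coupling* (Zhai, 2018, Theorem 1.1). Suppose that $N$ independent identically distributed centered vectors in $\mathbb R^d$ have norms at most $b$. Then their average can be coupled with a centered Gaussian vector of the same covariance so that the root mean squared distance is at most $5\sqrt d\,b(1+\log N)/N$.

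Let $\mathcal G$ be the event that $I/2\preceq Q_N[UU^T]\preceq2I$. The first result gives $P(\mathcal G^c)\le Ce^{-c\sqrt N}$. Off $\mathcal G$, the fallback ensures that our estimators are at most $CN^2P_N|h|$ in absolute value. By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes at most $C/N$ to each expectation in Theorems 2 and 5. We write $E_{\mathcal G}$ for an expectation restricted to $\mathcal G$.

Since $\sigma\ell\le N^{-1/4}\log N<2$, we have $\ell\le\psi'\le3/\sigma$. Also $\psi'(t)\ge1/(\sigma+|t|)$, and $\psi'$ is even and decreasing in $|t|$. Hence
$$
\log\Big(1+\frac{|t-t'|}{\sigma+|t'|}\Big)\le|\psi(t)-\psi(t')|\le2\psi(|t-t'|/2). \tag{A.2}
$$

Write $\Lambda=\psi^{-1}$. If $\nu$ is a finite measure with $\nu[UU^T]$ positive definite, then $\lambda\mapsto\nu[\Lambda(\lambda^TU)U]$ is the gradient of a strongly convex function. It is therefore a bijection of $\mathbb R^d$.

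**Lemma 7 (Stability).** *Let $\nu$ be a finite measure with $\nu[UU^T]\succeq I/4$. Let $\phi=\Lambda(\lambda^TU)$ and $\phi'=\Lambda(\lambda'^TU)$ satisfy*
$$
\nu[(\phi-\phi')U]=\nu[\eta U]+e,
$$
*where $|\eta|\le C$ and $e\in\mathbb R^d$. Put $L=\nu|\phi-\phi'|$, $S=\nu[\sigma+|\phi'|]$ and $D=\nu[(\phi-\phi')(\lambda-\lambda')^TU]$. Then*
$$
\max\Big\{\frac\sigma{12}|\lambda-\lambda'|^2,\ \ \ell\,\nu[(\phi-\phi')^2],\ \ L\log\Big(1+\frac LS\Big)\Big\}\le D\le C\Big(\ell\,\nu|\eta|+\frac{|e|^2}\sigma\Big).
$$

*Proof.* Put $w=(\lambda-\lambda')^TU=\psi(\phi)-\psi(\phi')$. The first two lower bounds follow from $\ell\le\psi'\le3/\sigma$. The third follows from the left side of (A.2) and Jensen's inequality, because $(x,s)\mapsto x\log(1+x/s)$ is convex and homogeneous of degree one.

For the upper bound, note that $D=\nu[\eta w]+e^T(\lambda-\lambda')$. Where $|\phi-\phi'|>4|\eta|$, we have $|\eta w|\le(\phi-\phi')w/4$. Elsewhere, the right side of (A.2) gives $|w|\le C\ell$. Thus $\nu[\eta w]\le D/4+C\ell\,\nu|\eta|$. Finally,
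$$
e^T(\lambda-\lambda')\le|e|(12D/\sigma)^{1/2}\le D/4+12|e|^2/\sigma .\qquad∎
$$

Because $\log(1+x)\ge x/(1+x)$, the lemma implies $L\le D+(DS)^{1/2}$.

For $z\in\mathbb R^d$, let $\phi_z=\Lambda(\lambda_z^TU)$ be the solution of $Q[\phi_zU]=z$. It is odd in $z$. Lemma 7 with $\nu=Q$ and $\eta=0$ gives
$$
|\lambda_z-\lambda_{z'}|\le C|z-z'|/\sigma,\qquad Q[(\phi_z-\phi_{z'})^2]\le C|z-z'|^2/\sigma, \tag{A.3}
$$
and, applied first with $z'=0$ and then in general,
$$
Q|\phi_z|\le C\Big(\sigma+\frac{|z|^2}\sigma\Big),\qquad
Q|\phi_z-\phi_{z'}|\le C|z-z'|\Big(1+\frac{|z|+|z'|}\sigma\Big). \tag{A.4}
$$

The function $\phi_Z$ is the adjustment that sampling noise alone would call for. To handle its dependence on the sample, put
$$
Z_{(i)}=Z-Z_i/N,\qquad \phi_i^\circ=\phi_{Z_{(i)}}(x_i),\qquad \eta_i^\circ=\phi_i^\circ-\phi_Z(x_i).
$$

**Lemma 8 (Adjustment for noise).**

*(i) We have $|\eta_i^\circ|\le C$, $EQ_N|\eta^\circ|\le C\kappa/N$ and $EQ_N[|\phi_Z|+\phi_Z^2]\le C\sigma$.*

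*(ii) If $f$ is a fixed vector-valued function with $|f|\le B$, then*
$$
E|Q_N[\phi^\circ f]-Q[\phi_Zf]|^2\le CB^2\sigma/N .
$$

*(iii) If $g$ is a fixed function with $|g|\le1$, then $E|Q[\phi_Zg]|\le C\{N^{-1/2}+\ell(q\kappa)^{1/2}/N\}$.*

*Proof.* (i) By (A.3),
$$
|\psi(\phi_i^\circ)-\psi\{\phi_Z(x_i)\}|\le C\kappa/(N\sigma)\le C,
$$
where we used $N\sigma\ge\sqrt N$ and (C2). Since $\psi'\ge1$, it follows that $|\eta_i^\circ|\le C$. By (A.2), it also follows that
$$
|\eta_i^\circ|\le C\kappa(N\sigma)^{-1}(\sigma+|\phi_i^\circ|).
$$
The vector $Z_{(i)}$ is independent of unit $i$, so (A.3) and (A.4) give $EQ_N[|\phi^\circ|+(\phi^\circ)^2]\le C\sigma$. The remaining claims follow from these two bounds.

(ii) Let $\gamma_i(z)=\omega_i\phi_z(x_i)f(x_i)-Q[\phi_zf]$. For fixed $z$ and $z'$ we have $E\gamma_i(z)=0$, $\gamma_i(0)=0$ and, by (A.3),
$$
E|\gamma_i(z)-\gamma_i(z')|^2\le CB^2|z-z'|^2/\sigma .
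$$
In particular, $E|\gamma_i(Z_{(i)})|^2\le CB^2\sigma$.

For $i\ne j$, put $Z_{(ij)}=Z-(Z_i+Z_j)/N$. Integrating first over unit $i$ or unit $j$ shows that
$$
E\gamma_i(Z_{(i)})^T\gamma_j(Z_{(j)})
=E\{\gamma_i(Z_{(i)})-\gamma_i(Z_{(ij)})\}^T\{\gamma_j(Z_{(j)})-\gamma_j(Z_{(ij)})\}.
$$
This is at most $CB^2E|Z_1|^2/(N^2\sigma)\le CB^2\sigma/N$. Hence $E|N^{-1}\sum_i\gamma_i(Z_{(i)})|^2\le CB^2\sigma/N$. The remaining term is $N^{-1}\sum_iQ[(\phi_{Z_{(i)}}-\phi_Z)f]$, and (A.3) gives the same bound for it.

(iii) Put $F(z)=Q[\phi_zg]$, and let $\tilde Z$ be the Gaussian vector coupled to $Z$. Since $F$ is odd, $EF(\tilde Z)=0$. By (A.4), $|\nabla F(z)|\le C(1+|z|/\sigma)$. The Gaussian Poincaré inequality therefore gives $EF^2(\tilde Z)\le C/N$. By (A.4) and the Cauchy–Schwarz inequality,
$$
E|F(Z)-F(\tilde Z)|\le C(E|Z-\tilde Z|^2)^{1/2}\le C\ell(q\kappa)^{1/2}/N.\qquad∎
$$

### A.2 Proof of Theorem 2

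On $\mathcal G$, equation (A.1) has a solution $\hat\phi=\Lambda(\hat\lambda^TU)$, and this solves (4.1). Lemma 7 with $\nu=Q_N$ and $\phi'=0$ gives
$$
Q_N\hat\phi^2\le C(Q_N|\theta|+|Z|^2/\sigma),\qquad E_{\mathcal G}Q_N\hat\phi^2\le C(\varepsilon+\sigma). \tag{A.5}
$$
The first bound is at most $CN$. Hence $|\hat\phi_i|\le CN$ on the complete cases, and the fallback is not used on $\mathcal G$.

Next we compare $\hat\phi$ with $\phi_Z$. By (A.1),
$$
Q_N[(\hat\phi-\phi_Z)U]=Q_N[(\theta+\eta^\circ)U]+e,\qquad e=Z-Q_N[\phi^\circ U]. \tag{A.6}
$$
Since $Z=Q[\phi_ZU]$, Lemma 8(ii) gives $E|e|^2\le C\kappa\sigma/N$. Apply Lemma 7 to (A.6). By Lemma 8(i), we obtain $E_{\mathcal G}D\le C\ell\bar\varepsilon$ and $E_{\mathcal G}S\le C\sigma$.

Put $\bar L=E_{\mathcal G}Q_N|\hat\phi-\phi_Z|$. A further application of Jensen's inequality gives
$$
\bar L\log\{1+\bar L/(C\sigma)\}\le C\ell\bar\varepsilon .
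$$
If $\bar L\ge C(\bar\varepsilon\sigma\ell)^{1/2}$, this yields $\bar L\le C\Delta$. Otherwise the same bound holds because $(\bar\varepsilon\sigma\ell)^{1/2}\le\Delta$. Thus
$$
E_{\mathcal G}Q_N|\hat\phi-\phi_Z|\le C\Delta. \tag{A.7}
$$

Write $g=m_h-v$ and $s_i=h(y_i)-m_h(x_i)$. On $\mathcal G$, calibration gives
$$
\hat\mu_h-\mu_h=(P_Nm_h-\mu_h)+Q_N[(1+\hat\phi)s]+(Q_N-P_N)g+Q_N[\hat\phi g]. \tag{A.8}
$$
The first term has mean absolute value at most $N^{-1/2}$. Given all $(x_i,r_i)$, the $s_i$ are independent and centered with variances at most one. By (A.5), the second term therefore has mean absolute value at most $CN^{-1/2}$. The third has mean absolute value at most $\delta(\varepsilon+CN^{-1/2})$.

For the fourth term, write
$$
Q_N[\hat\phi g]=Q_N[(\hat\phi-\phi_Z)g]-Q_N[\eta^\circ g]+\{Q_N[\phi^\circ g]-Q[\phi_Zg]\}+Q[\phi_Zg].
$$
By (A.7) and Lemma 8, its mean absolute value on $\mathcal G$ is at most
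$$
C\delta\{\Delta+\kappa/N+N^{-1/2}+\ell(q\kappa)^{1/2}/N\}.
$$
We have $\bar\varepsilon\le C\Delta$, and
$$
\ell(q\kappa)^{1/2}/N\le(\sigma\ell)^{1/2}(\bar\varepsilon\sigma\ell)^{1/2}\le2\Delta .
$$
This proves (a).

If $\delta=0$, then by (A.8) the difference in (b) equals $Q_N[(\hat\phi-\theta)s]$ on $\mathcal G$. Its conditional variance is at most $CN^{-1}Q_N[(\hat\phi-\theta)^2]$. Now (b) follows from (A.5) and $Q\theta^2\le C\varepsilon$. ∎

### A.3 Proof of Theorem 3

For the first bound, let $Y=X\in\{\pm1\}$, $u=0$ and $\pi=P(R=1)=1/2$. Let $E(Y\mid R=1)=0$ and $E(Y\mid R=0)=\pm\varepsilon$. Both laws belong to $\mathcal P(q,\varepsilon)$ and give the input of the rule the same distribution. Their means are $\pm\varepsilon/2$, so $\mathcal R_B\ge\varepsilon/2$.

For the second bound, we may assume that $q$ is a power of 4, by setting surplus predictors to zero. If $\varepsilon\ge\sigma$ or $q\le\ell^4$, then $(\varepsilon\sigma)^{1/2}/\ell^2\le\varepsilon$ and the first bound suffices. So assume that $q>\ell^4$ and that
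$$
\alpha=\varepsilon/\sigma\in[q^{-1/2},1).
$$
The symbols introduced below are local to this proof.

**Step 1: A family of laws.** Consider the $4\times4$ Sylvester–Hadamard matrix and the $4\times4$ matrix $\mathbf 1\mathbf 1^T-2I$. Each has orthogonal rows of signs, and a row of one has inner product $\pm2$ with a row of the other. The rows of their Kronecker powers give vectors $b_1,\dots,b_{2q}\in\{\pm1\}^q$ such that
$$
\sum_jb_jb_j^T=2qI,\qquad |b_j^Tb_k|\le\sqrt q\quad(j\ne k).
$$
Let $O_{jk}=b_j^Tb_k/q$ for $j\ne k$, and let $O_{jj}=0$. The matrix $I+O$ has eigenvalues 0 and 2, so $\|I-O\|\le2$.

For $\vartheta\in[-1,1]^{2q}$, define a law $P_\vartheta$ with $X=(J,\xi)$ and $u(X)=\xi$ as follows.

- Let $\pi=P(R=1)=1/2$, and let $J$ be independent of $R$, with $P(J=0)=1/2$ and $P(J=j)=1/(4q)$ for $1\le j\le2q$.
- Given $J=0$ and $R$, let $\xi$ be uniform on $\{\pm1\}^q$.
- Given $J=j\ge1$, let $\xi=Sb_j$, where the sign $S$ has mean $0$ if $R=1$ and mean $\vartheta_j$ if $R=0$.

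Let $Y$ be a one-to-one numerical label of $X$, so that every function of $X$ is a function of $Y$.

The law of $X$ among complete cases is $Q$, and it does not depend on $\vartheta$. The marginal law of $X$ lies between $Q/2$ and $2Q$. We have $\pi_0\ge1/3$, $E_\vartheta\xi\xi^T=I$, $\kappa\le2(q+1)$ and
$$
E_\vartheta|\pi_0/\pi-1|=\sum_j|\vartheta_j|/(8q).
$$
Call $\vartheta$ admissible if the last quantity is at most $\varepsilon$. In that case the law belongs to $\mathcal P(q,\varepsilon)$.

Define $\mathbb R^{2q}$-valued functions of $X$ by
$$
e_j=S\,I(J=j),\qquad v_j=b_j^T\xi/q,\qquad \zeta=(I-O)e,\qquad g=v-\zeta .
$$
Each $v_j$ lies in $V$. On $\{J=0\}$ we have $g=v$, and on $\{J=k\}$ with $k\ge1$ we have $g_j=2SO_{jk}$. Moreover,
$$
\sum_jb_j\zeta_j=0,\qquad P_\vartheta\zeta=(I-O)\vartheta/(8q). \tag{A.9}
$$

Fix a rule and write $Wf=\sum_ir_ip_if(x_i)$. Put $K=1/40$ and
$$
A=W\zeta\cdot I(|W\zeta|\le K).
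$$
The vector $A$ is a function of the input of the rule, with $|A|\le K$ and $\sum_jb_jA_j=0$.

**Step 2: The rule cannot follow $\zeta$.** By (A.9), the map $\vartheta\mapsto P_\vartheta\zeta$ has divergence $1/4$. We show that, uniformly in $\vartheta$,
$$
\Big|\sum_j\frac{\partial}{\partial\vartheta_j}E_\vartheta A_j\Big|\le\frac1{10}+o(1). \tag{A.10}
$$

Let $F_{ij}(\xi)$ be the expectation of $A_j$ when unit $i$ is replaced by an incomplete case with $u=\xi$. This is well defined because the rule does not see the value of $J$ for an incomplete case. Differentiating the product law gives
$$
\frac{\partial}{\partial\vartheta_j}E_\vartheta A_j=\frac1{8q}\sum_{i=1}^N\frac{F_{ij}(b_j)-F_{ij}(-b_j)}2 .
$$

Fix $i$, and let $n-1$ be the number of other units with $R=0$ and $J=0$. Condition on all data for the other units except the vectors $\xi$ of these $n-1$ units. Then $A$ is a function of the sum $T$ of those vectors and the vector of unit $i$.

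If unit $i$ is also given a uniform vector, then $T$ is a sum of $n$ independent uniform sign vectors. By Bayes' formula, fixing the vector of unit $i$ at $\xi$ multiplies the law of $T$ by $\prod_{k=1}^q(1+\xi_kT_k/n)$. The conditional version of $\{F_{ij}(b_j)-F_{ij}(-b_j)\}/2$ is therefore
$$
E[A_j(T)\{b_j^TT/n+w_j(T)\}],
$$
where $w_j$ collects the terms of odd degree at least three in $\prod_k(1+b_{jk}T_k/n)$.

The linear terms cancel on summing over $j$, because $\sum_jb_jA_j=0$. The $T_k/n$ are independent and centered with variance $1/n$. For $n\ge q$ it follows that
$$
Ew_j^2\le\sum_{m\ge3}\binom qmn^{-m}\le(q/n)^3 .
$$
The sum over $j$ is thus at most $K(2q)^{1/2}(q/n)^{3/2}$ in absolute value, and it is always at most $2qK$.

Since $n-1$ is binomial with parameters $N-1$ and $1/4$, we have $n\ge N/8$ except with probability $e^{-cN}$. The left side of (A.10) is therefore at most
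$$
\frac N{8q}K(2q)^{1/2}(8q/N)^{3/2}+o(1)=4Kq/\sqrt N+o(1).
$$
As $q\le\sqrt N$, this proves (A.10).

**Step 3: A direction with a large error.** Let $\vartheta_j=\sigma B_jt_j$, where all variables are independent, $B_j$ is Bernoulli with mean $\alpha$ and $t_j$ is uniform on $[-1,1]$. Expectations now include this prior. Let $f_j(t)=E(A_j\mid\vartheta_j=\sigma t)$, and define
$$
\mathcal Lf=(1-\alpha)f'(0)+\alpha Ef'(t_1).
$$
Averaging (A.10) over the prior gives $|\sum_j\mathcal Lf_j|\le\sigma\{1/10+o(1)\}$.

The likelihood ratio of $\vartheta_j=\sigma t$ against $\vartheta_j=0$ is $\prod_i\{1+\sigma t(1-r_i)e_j(x_i)\}$. When $\vartheta_j=0$, and given the other coordinates of $\vartheta$, the variables $(1-r_i)e_j(x_i)$ are independent and centered with variance $1/(8q)$. By the Cauchy–Schwarz inequality, the coefficient of $t^m$ in the polynomial $f_j$ is at most
$$
K\sigma^m\Big\{\binom Nm(8q)^{-m}\Big\}^{1/2}\le2^{-m}
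$$
in absolute value.

Let $k=\lceil3\ell\rceil$, let $L_m$ be the Legendre polynomials, and put
$$
\chi=\sum_{m\le k}(2m+1)(\mathcal LL_m)L_m .
$$
Then $E\{\chi(t_1)f(t_1)\}=\mathcal Lf$ for every polynomial $f$ of degree at most $k$. For even $m$ we have $\mathcal LL_m=0$, so $\chi$ is odd. For odd $m$ we have $EL_m'(t_1)=1$ and $|L_m'(0)|=m|L_{m-1}(0)|\le\sqrt m$. Hence $E\chi^2(t_1)\le3k^3$. The bound on the coefficients now gives
$$
|E\{\chi(t_1)f_j(t_1)\}-\mathcal Lf_j|\le Ck^22^{-k}\le C\ell^2N^{-2}.
$$

Define $a\in\mathbb R^{2q}$ by $a_j=B_j\chi(t_j)$, so that $E|a|^2\le6q\alpha k^3$. We have
$$
|Ea^TA|=\alpha\Big|\sum_jE\{\chi(t_1)f_j(t_1)\}\Big|\le\alpha\sigma/8=\varepsilon/8 .
$$
On the other hand, $E\{t_1\chi(t_1)\}=1$ and $O$ has zero diagonal. Thus (A.9) gives $Ea^TP_\vartheta\zeta=\alpha\sigma/4=\varepsilon/4$. Therefore
$$
Ea^T(P_\vartheta\zeta-A)\ge\varepsilon/8. \tag{A.11}
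$$

**Step 4: Comparison with the two risks.** Put $\mathcal R=\mathcal R_B+\mathcal R_M$ and $\tau=8|a|(\ell/q)^{1/2}$. Let $\bar g$ be $a^Tg$ truncated to $[-\tau,\tau]$, and let $h=a^Tv-\bar g$.

The function $a^Tv$ lies in $V$, and its second moment is $|\sum_ja_jb_j|^2/q^2\le2|a|^2/q$. So $h$ is a difference of multiples of a modeled and a bounded function. For admissible $\vartheta$, linearity gives
$$
E_\vartheta|Wh-P_\vartheta h|\le\mathcal R\tau .
$$

The truncation is rarely active. Let $X\sim Q$ be independent of $a$. On $\{J\ge1\}$, we view $a^Tg(X)$ as a sum over the independent signs of the $a_j$, given $X$ and all $|a_j|$. On $\{J=0\}$, we view it as a sum over the coordinates of $\xi$, given $a$. In both cases the squared coefficients sum to at most $4|a|^2/q$. Hoeffding's inequality gives
$$
P\{|a^Tg(X)|>\tau\}\le2N^{-8},
$$
and also $E\{a^Tg(X)\}^2\le24k^3$. By the Cauchy–Schwarz inequality, $E|P_\vartheta(h-a^T\zeta)|=o(1/N)$.

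Let $\mathcal E$ be the event that $\vartheta$ is admissible and that $h=a^T\zeta$ at all complete cases. The complete cases are independent of the prior variables, so the second requirement fails with probability at most $2N^{-7}$. The first holds if $\sum_jB_j\le4q\alpha$. By Chernoff's bound it fails with probability at most $e^{-2q\alpha/3}\le e^{-2\ell^2/3}$. Hence $E\{|a|I(\mathcal E^c)\}=o(1/N)$.

It remains to control the truncation in $A$. By (A.9), $|P_\vartheta\zeta|\le N^{-1/2}$. For every sign vector $s$, the function $s^Te$ is bounded by one. Khintchine's inequality therefore gives $E_\vartheta|We-P_\vartheta e|\le C\mathcal R_B$ for admissible $\vartheta$. Since $\|I-O\|\le2$, Markov's inequality gives $P_\vartheta(|W\zeta|>K)\le C\mathcal R_B$.

On $\mathcal E$,
$$
|a^T(P_\vartheta\zeta-A)|\le|Wh-P_\vartheta h|+|P_\vartheta(h-a^T\zeta)|+|a|N^{-1/2}I(|W\zeta|>K).
$$
Off $\mathcal E$, the left side is at most $|a|$. Since $|a|N^{-1/2}\le\tau$, taking expectations and using (A.11) yields
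$$
\varepsilon/8\le C\mathcal R\,E\tau+o(1/N)\le C\mathcal R\,\ell^2\sqrt\alpha+o(1/N).
$$
As $\varepsilon\ge N^{-1/2}$, we conclude that
$$
\mathcal R\ge\frac{c\,\varepsilon}{\ell^2\sqrt\alpha}=\frac{c\,(\varepsilon\sigma)^{1/2}}{\ell^2}.\qquad∎
$$

### A.4 Proof of Theorem 5

We work on $\mathcal G$ and put $H=Q_N[UU^T]$. By (A.1), the quadratic adjustment is $\phi=U^TH^{-1}(Q_N[\theta U]+Z)$. Its first part is the projection of $\theta$ onto $V$ in $L^2(Q_N)$. Hence
$$
E_{\mathcal G}Q_N\phi^2\le C(\varepsilon+\sigma^2). \tag{A.12}
$$
Also $|\phi|\le C\kappa$, so the fallback is not used. For modeled $h$, (A.8) with $g=0$ and (A.12) show that the quadratic estimator has mean absolute error at most $CN^{-1/2}$.

Suppose that $h$ is both modeled and bounded. Then $|m_h|\le1$, so
$$
T_h\le Q_N[(\hat v-m_h)^2]\le2|\bar w|^2,
$$
where $\bar w$ is the average of the independent centered vectors $w_i=\omega_is_iU(x_i)$. We have $E|\bar w|^2\le d/(c_0N)\le2/(c_0\sqrt N)$ and
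$$
\operatorname{Var}(|\bar w|^2)\le N^{-3}E|w_1|^4+2N^{-2}\|Ew_1w_1^T\|_F^2\le CN^{-3/2}.
$$
By Chebyshev's inequality, IPW is selected with probability at most $CN^{-1/2}$, and its error is always at most $C$. This proves the first claim.

Now let $h$ be any bounded function. By (2.3), it suffices to bound the difference between the two estimators on the event that $T_h\le6/(c_0\sqrt N)$. Write $\hat v=\hat\beta^TU$. The difference is
$$
Q_N[\theta\hat v]+Z^T\hat\beta .
$$
The first term is at most $Q_N|\theta|+(T_hQ_N\theta^2)^{1/2}$ in absolute value. Its contribution to the risk is at most $\varepsilon+C\varepsilon^{1/2}N^{-1/4}\le C(\varepsilon+N^{-1/2})$.

For the second term, put $\beta=Q[m_hU]$, so that $|\beta|\le C$. Then
$$
\hat\beta-\beta=H^{-1}Q_N[(h-\beta^TU)U].
$$
The last average has mean zero and second moment at most $C\kappa/N$. Thus
$$
E_{\mathcal G}|Z^T\hat\beta|\le C\{N^{-1/2}+\sigma(\kappa/N)^{1/2}\}\le CN^{-1/2}.\qquad∎
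$$

### A.5 Proof of Proposition 6

Put $t_i=\pi(x_i)/\hat\pi(x_i)-1$ and $\nu=(1+t)Q_N$. Then $Q_N/2\le\nu\le3Q_N/2$, so Lemma 7 applies to $\nu$ on $\mathcal G$. The calibration equation becomes
$$
\nu[\hat\phi U]=Q_N[(\theta-t)U]+Z,
$$
which gives (A.5) with $\varepsilon+\gamma$ in place of $\varepsilon$. In place of (A.6) we have
$$
\nu[(\hat\phi-\phi_Z)U]=Q_N[(\theta-t+\eta^\circ)U]+e-Q_N[t\phi_ZU].
$$
On $\mathcal G$, the last vector has squared norm at most $2\gamma^2Q_N\phi_Z^2$. By Lemma 8(i), this has mean at most $C\gamma^2\sigma$. So (A.7) also holds with $\varepsilon+\gamma$.

Finally,
$$
\nu[(1+\hat\phi)g]=Q_N[(1+\phi_Z)g]+\nu[(\hat\phi-\phi_Z)g]+Q_N[t(1+\phi_Z)g].
$$
The first two terms are treated as before, and the third has mean absolute value at most $C\gamma\delta$. The weights still depend only on the $(x_i,r_i)$, so the terms involving $s$ are also treated as before. ∎
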